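# Stochastic Structural Optimization at Bounded Contrast: Mesh-Independent Sample Sizes with Cables, Stress Penalties and Rough Random Materials

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Monte Carlo discretization of stochastic compliance minimization and stress-penalized weight minimization. The structures are trusses with local members on shape-regular meshes, or elastic bodies, with stiffness contrast at most $\kappa$. We prove that the number of scenarios needed to approximate the objective *uniformly over all designs* depends neither on the mesh nor on the number of random parameters. The error is measured against a fourth-moment norm of the load, and the random data need no spatial regularity or independence. For linear structures, $k$ scenarios give an expected error $O(\kappa^2k^{-\beta/\sqrt\kappa})$. A plane elastic body shows that the order $1/\sqrt\kappa$ of the exponent is optimal. With any number of cables and a bounded number of rigid obstacles the convergence is still uniform in the mesh, although our rate is then very slow. With unboundedly many obstacles it is not uniform. For convex compliance minimization without obstacles, we obtain polynomial rates for the optimal value attained by the sampled design, cables included.

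**Key words** Stochastic programming – discretization – sample size – stress penalty – unilateral constraints – Schatten classes

## 1 Introduction and notation

A structure optimized for $k$ sampled scenarios is useful only if it also performs well in the scenarios that were not drawn. In topology optimization this is far from evident. The number $m$ of design variables exceeds $k$ by orders of magnitude, and the optimizer may use them to fit the sample. In this paper we show that, for local structures of bounded contrast, a sample size independent of $m$ prevents such overfitting.

Our starting point is the work of Evgrafov and Patriksson (2003) on trusses with cables and rigid obstacles. They impose a lower bound $\varepsilon$ on the design and replace the stress constraints by a penalty. They then prove that, on a fixed ground structure, the discretized problems converge as $k\to\infty$. Their argument gives no estimate of $k$.

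The standard estimates cover the design set by small balls and require $k$ proportional to $m$ (Shapiro et al. 2009, Chapter 5). For general stochastic programs this dependence is unavoidable, even under convexity (Feldman 2016). Mesh-independent estimates are known in PDE-constrained optimization. They rest on strong convexity in the control (Milz 2023) or on compact embeddings (Milz and Ulbrich 2022; Milz and Walter 2024). Neither is available here: the design multiplies a rough leading coefficient, the penalty depends on the local stress, and the penalized problem is nonconvex. Zhang et al. (2016) obtain good designs with about six random load cases, but they draw a new sample at every iteration so that the design cannot adapt to it.

We use a different kind of compactness. At each point of the structure we arrange the strains in a matrix, with one row for each design and one column for each scenario. In a linear structure the load gives a matrix of rank one, the design multiplies from the left, and the random material multiplies from the right. The only nonlocal operation is a singular integral, which is bounded on functions with values in a Schatten class. It follows that the matrix is close to one of bounded rank, however fine the mesh is.

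The argument is a matrix version of the perturbation method of Meyers (1963), and its analytic input is a theorem of Bourgain (1986). Schatten norms of matrices indexed by sign patterns have been used before in lower bounds for codes (Ben-Aroya et al. 2008).

After describing the model, we isolate in Section 2 the geometric property that we need and verify it for trusses and bodies. Section 3 states the results. Section 4 shows by examples what cannot be improved. The main proofs are in the appendix.

### 1.1 Mechanical equilibrium

Let $(Y,\nu)$ be a finite weighted set of members, or a bounded domain with Lebesgue measure. The kinematically compatible fields form a closed subspace $\mathscr G\ne\{0\}$ of $L^2(Y;\mathbb R^d)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm, and $\Pi$ for the orthogonal projection onto $\mathscr G$.

Let $(\Omega,\mathrm P)$ be a probability space. The data, all measurable, are:

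- an arbitrary set $\mathscr X$ of designs $x:Y\to[0,1]$;
- an energy density $W(y,z,\omega)$, convex and differentiable in $z\in\mathbb R^d$, with stress $F=\nabla_zW$;
- a load, given by a field $g(y,\omega)$ whose work on $\xi\in\mathscr G$ is $\langle g,\xi\rangle$;
- $r_1\ge0$ rigid obstacles, given by a bounded linear map $\mathsf C:\mathscr G\to\mathbb R^{r_1}$ and gaps $\gamma(\omega)\ge0$.

We often suppress $y$ and $\omega$. We assume, for all their values, that:

(A1) $W(0)=0$, $F(0)=0$ and $|F(z)-F(z')|\le|z-z'|$;

(A2) for a fixed $\kappa\ge2$, all $x\in\mathscr X$ and all $\xi,\xi'\in\mathscr G$,
$$\langle x(F(\xi)-F(\xi')),\xi-\xi'\rangle\ge\kappa^{-1}\|\xi-\xi'\|^2 .$$

The equilibrium state $\xi_x(\omega)$ is the unique solution of
$$c(x,\omega):=\max\Big\{\langle g,\xi\rangle-\int_YxW(\xi)\,d\nu\ \Big|\ \xi\in\mathscr G,\ \mathsf C\xi\le\gamma(\omega)\Big\}.\tag{1.1}$$
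This is the dual form of the principle of minimum complementary energy. Since $0$ is feasible, (A2) gives $\|\xi_x\|\le\kappa\|g\|$. The structure is called *linear* if $r_1=0$ and $W(z)=\frac12A(y,\omega)z\cdot z$ with $A$ symmetric.

Random fields are measured by the norms
$$|||g|||_p^2:=\int_Y\big(\mathrm E|g(y,\cdot)|^p\big)^{2/p}\,d\nu(y).$$

### 1.2 Trusses and elastic bodies

Let $D\subset\mathbb R^N$, $N\ge2$, be a bounded connected Lipschitz domain, clamped on a nonempty closed set $\Gamma\subset\partial D$. We require regularity of the type introduced by Gröger (1989). Each point of $\overline D$ has a neighbourhood $O$ and a bi-Lipschitz map $\Phi$ of $O$ onto $(-1,1)^N$. This map takes $O\cap D$ onto the part $\{z_1,\dots,z_s>0\}$ of the cube, for some $0\le s\le N$, and takes $O\cap\Gamma$ onto a union of some of the faces $\{z_a=0\}$ of that part. Let $\mathscr V$ be the space of $H^1$ displacements vanishing on $\Gamma$.

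**Bodies.** Here $Y=D$ and $\mathscr G=\{(u,\nabla u)\mid u\in\mathscr V\}$. The energy is that of a random elasticity tensor with eigenvalues in $[E_0,1]$, where $E_0>0$. The designs satisfy $x\ge\varepsilon$.

**Mesh trusses.** Let $D$ be polyhedral, with a conforming shape-regular simplicial mesh in which $\Gamma$ is a union of faces. The mesh may be graded. Every edge is a bar. Two nodes at most $n_0$ edges apart may also be joined by one further bar and one cable, lying in $\overline D$.

Member $i$ has ends $a_i,b_i$, length $\ell_i$ and unit direction $t_i$. Its length is comparable to the local mesh size. It has weight $\nu_i=\ell_i^N$ and volume $\nu_ix_i$. Nodal displacements are identified with the space $\mathscr V_h\subset\mathscr V$ of continuous piecewise affine functions, and $\mathscr G$ consists of the fields
$$\xi_i(u)=\big(u(a_i),\ (u(b_i)-u(a_i))/\ell_i\big),\qquad u\in\mathscr V_h .$$
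Write $e_i=t_i\cdot(u(b_i)-u(a_i))/\ell_i$. A bar has $W=\frac12E_i(\omega)e_i^2$. A cable has $W=\frac12E_i(\omega)[e_i-\bar e_i(\omega)]_+^2$, where $\bar e_i\ge0$ is its slack per unit length. All moduli lie in $[0,1]$. For the bars along mesh edges we require $E_i\ge E_0$ and $x_i\ge\varepsilon$; all other members may vanish.

In both cases (A1) holds. The edge strains of a shape-regular simplex control the symmetric gradient on it. Korn's inequality therefore gives (A2) in both cases, with $\kappa=C/(\varepsilon E_0)$ and $C$ independent of the mesh size.

### 1.3 The two design problems

We minimize over $\mathscr X$ either the mean compliance
$$c(x):=\mathrm E\,c(x,\omega)$$
or the penalized weight
$$w(x):=\int_Yx\,d\nu+\mu\,\mathrm E\,G(x,\omega),\qquad G(x,\omega):=\int_Yx\,\big[|F(\xi_x)|-\bar\sigma\big]_+^2\,d\nu .$$
Here $\bar\sigma\ge0$ is the stress limit and $\mu>0$. For trusses, $G$ is the penalty function of Evgrafov and Patriksson (2003). The set $\mathscr X$ need not be convex, so two-phase designs and power-law interpolations are included.

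## 2 Projection onto compatible fields

The Schatten norm $\|\cdot\|_{S_p}$ of a matrix is the $\ell^p$ norm of its singular values. An operator between vector-valued $L^2$ spaces is a finite array of scalar operators. We call it *$S$-bounded* if, for every $1<p<\infty$, each of these scalar operators, applied entry by entry to matrix-valued functions, is bounded in the norm of $L^2(S_p)$. The bound $M_p$ must not depend on the size of the matrices. Sums, products and, by duality, adjoints of $S$-bounded operators are $S$-bounded.

Our last standing assumption is:

(A3) there is an $S$-bounded projection $\Lambda$ of $L^2(Y;\mathbb R^d)$ onto $\mathscr G$, not necessarily orthogonal.

We call $d$ and the bounds $M_p$ of $\Lambda$ the *geometric constants*.

By the triangle and Cauchy–Schwarz inequalities, the following operators are $S$-bounded:

- bounded multiplications, bi-Lipschitz changes of variables, restrictions and extensions by zero;
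- convolutions with integrable kernels;
- *local averages* $v\mapsto\sum_i\langle v,\alpha_i\rangle\alpha_i'$, where the products $\|\alpha_i\|\|\alpha_i'\|$ are bounded and both families of supports have bounded overlap.

We also need one deep fact. The classes $S_p$, $1<p<\infty$, are UMD spaces, and consequently *the Riesz transforms on $\mathbb R^N$ are $S$-bounded* (Bourgain 1986; Hytönen et al. 2016, Sections 5.4–5.5).

**Proposition 2.1** *The bodies and mesh trusses of Section 1.2 satisfy* (A3). *The geometric constants depend only on $D$ and $\Gamma$ and, for trusses, on $n_0$ and the shape regularity.*

*Proof* Consider bodies first. The components of the displacement can be treated separately, so let it be scalar. Cover $\overline D$ by finitely many charts $(O_\iota,\Phi_\iota)$. Choose smooth functions $\chi_\iota,\tilde\chi_\iota$ with compact support in $O_\iota$, such that $\sum_\iota\chi_\iota=1$ on $\overline D$ and $\tilde\chi_\iota\chi_\iota=\chi_\iota$.

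Given $(v,f)\in L^2(D;\mathbb R\times\mathbb R^N)$, transport $\chi_\iota f+v\nabla\chi_\iota$ by $\Phi_\iota$ as if it were a gradient. Reflect it in the planes $z_a=0$, $a\le s$, like the gradient of a function that is odd across the clamped faces and even across the others. Extend by zero and call the result $f_\iota$. On the cube, put
$$\psi_\iota(z)=\frac1{|\mathbb S^{N-1}|}\int\frac{(z-z')\cdot f_\iota(z')}{|z-z'|^N}\,dz' .$$
The kernel is integrable on bounded sets, and $\nabla\psi_\iota$ is obtained from $f_\iota$ by products of two Riesz transforms. Moreover, $\psi_\iota$ is odd across the clamped faces. Hence $u=\sum_\iota\tilde\chi_\iota\,(\psi_\iota\circ\Phi_\iota)$ belongs to $\mathscr V$, and $\Lambda(v,f):=(u,\nabla u)$ is $S$-bounded.

If $v\in\mathscr V$ and $f=\nabla v$, then $f_\iota$ is the gradient of the compactly supported $H^1$ function obtained by reflecting $(\chi_\iota v)\circ\Phi_\iota^{-1}$. Then $\psi_\iota$ equals this function, and $u=v$. Thus $\Lambda$ is a projection onto $\mathscr G$.

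For a truss we compose three operators. The first reconstructs an affine function and its gradient on each simplex, from one nodal value and the difference quotients along the $N$ edges at that node. It is a local average, and it maps $\xi(u)$ to $(u,\nabla u)$ for $u\in\mathscr V_h$. The second is the projection just constructed.

For the third, take the projection $I:\mathscr V\to\mathscr V_h$ of Scott and Zhang (1990), using faces in $\Gamma$ for the nodes on $\Gamma$. The $H^1$ norm of $Iu$ on a simplex is bounded by a constant times that of $u$ on the surrounding patch. Hence $\xi_i(Iu)$ is a linear function of $(u,\nabla u)$ on a patch around member $i$, of norm at most $C\nu_i^{-1/2}$. Extend it with the same norm to all $L^2$ fields on the patch. This defines a local average that maps $(u,\nabla u)$ to $\xi(Iu)$. The composition of the three operators is the required projection. ∎

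## 3 Discretization

Draw independent scenarios $\omega_1,\dots,\omega_k$ from $\mathrm P$, with $k\ge2$, and let $\mathrm P_k$ be their empirical measure. Replacing $\mathrm P$ by $\mathrm P_k$ defines the discretized objectives $c_k$ and $w_k$.

We treat both at once. An *observable* is a measurable function $\varphi(y,t,Z,\omega)$, where $t\in[0,1]$ and $Z\in\mathbb R^{2d}$, such that $\varphi(t,0)=0$ and
$$|\varphi(t,Z)-\varphi(t,Z')|\le(|Z|+|Z'|)\,|Z-Z'|,\qquad|\varphi(t,Z)-\varphi(t',Z)|\le|t-t'|\,|Z|^2 .\tag{3.1}$$
Write $\varphi_x(y,\omega)$ for its value at $t=x(y)$ and $Z=(\xi_x(y,\omega),g(y,\omega))$. By (A1), the integrands of $c(x,\omega)$ and $G(x,\omega)$ have this form, and so does the compliance sensitivity $-W(\xi_x)$. Define
$$\Delta_k(\varphi):=\sup_{x\in\mathscr X}\int_Y\big|(\mathrm P_k-\mathrm P)\varphi_x(y,\cdot)\big|\,d\nu(y).$$
The absolute value is inside the integral, so errors in different members do not cancel. Since $\|\xi_x-\xi_{x'}\|\le\kappa\|(x-x')F(\xi_x)\|$, the supremum may be taken over a countable dense set of designs and is measurable.

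Throughout this section we assume (A1)–(A3) and $|||g|||_4<\infty$. The three theorems are proved in the appendix.

**Theorem 3.1** *For every linear structure and every observable,*
$$\mathrm E\,\Delta_k(\varphi)\le C\kappa^2k^{-\beta/\sqrt\kappa}\,|||g|||_4^2,$$
*where $C$ and $\beta>0$ depend only on the geometric constants.*

**Theorem 3.2** *For every $\eta>0$ there is $k_0$, depending only on $\eta$, $\kappa$, $r_1$ and the geometric constants, such that for every structure, linear or not, and every observable,*
$$\mathrm E\,\Delta_k(\varphi)\le\eta\,|||g|||_4^2\qquad(k\ge k_0).$$

For mesh trusses, neither bound involves the number of bars or cables. The moduli and slacks may vary from member to member with an arbitrary joint distribution. The bounds are uniform in $x$, so they apply to the output of any algorithm, including one that stops at a local minimum.

To obtain relative errors, we use the condition
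$$\big(\mathrm E|\langle g,\xi\rangle|^p\big)^{1/p}\le L\,\big(\mathrm E\langle g,\xi\rangle^2\big)^{1/2}\qquad\text{for all }\xi\in\mathscr G.\tag{$L_p$}$$
Every Gaussian load satisfies it with $L=\sqrt{p-1}$, whatever its mean and covariance.

**Corollary 3.3** *Consider a mesh truss without obstacles, under a nonzero load satisfying $(L_4)$. Let $\vartheta_k$ be the coefficient of $|||g|||_4^2$ supplied by Theorem 3.1 or 3.2, as applicable. Then*
$$\mathrm E\sup_{x\in\mathscr X}\Big|\frac{c_k(x)}{c(x)}-1\Big|\le2L^2\vartheta_k,\qquad\mathrm E\sup_{x\in\mathscr X}\Big|\frac{w_k(x)}{w(x)}-1\Big|\le2\max\{1,\mu\bar\sigma^2\}L^2\vartheta_k .$$

*Proof* Replacing $g$ by $\Pi g$ does not change (1.1). Each component of $(\Pi g)_i$ has the form $\langle g,\xi\rangle$ with $\xi\in\mathscr G$. Hence $|||\Pi g|||_4^2\le L^2\,\mathrm E\|\Pi g\|^2$.

Testing (1.1) with $\Pi g$ gives $\mathrm E\|\Pi g\|^2\le2c(x)$. The equilibrium equation $\Pi g=\Pi(xF(\xi_x))$ gives
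$$\|\Pi g\|^2\le\int_Yx|F(\xi_x)|^2\,d\nu\le2\bar\sigma^2\int_Yx\,d\nu+2G(x,\omega).$$
Therefore $\mu\,\mathrm E\|\Pi g\|^2\le2\max\{1,\mu\bar\sigma^2\}\,w(x)$. Both claims follow. ∎

If the uniform relative error is at most $\eta<1$, every minimizer of the discretized problem is optimal for the stochastic problem to within the factor $(1+\eta)/(1-\eta)$.

When the compliance problem is convex, we can say more about its minimizers.

**Theorem 3.4** *Let $r_1=0$, with cables allowed, and let $\mathscr X$ be convex. Suppose that $x^*$ minimizes $c$ on $\mathscr X$. Let $\hat x\in\mathscr X$ depend measurably on the sample and satisfy $c_k(\hat x)\le c_k(x^*)$. Then*
$$\mathrm E\,c(\hat x)-c(x^*)\le C\kappa^3k^{-\beta/\kappa}\,|||g|||_4^2,\tag{3.2}$$
*and, for every $4\le p<\infty$,*
$$\mathrm E\,c(\hat x)-c(x^*)\le C_p\,\kappa\,k^{1/p-1/2}\,|||\xi_{x^*}|||_p^2 .\tag{3.3}$$
*The constants depend only on the geometric constants and, in* (3.3), *on $p$.*

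Evgrafov and Patriksson (2003, Section 5) ask whether $\varepsilon$ may decrease while $k$ increases. For the following class, (3.3) gives a quantitative answer in terms of objective values, uniformly in the mesh.

**Corollary 3.5** *Consider a mesh truss of bars with deterministic moduli and no obstacles, under a load satisfying $(L_p)$ with $p\ge4$. For $0<\theta\le1$ put*
$$\mathscr X_\varepsilon=\Big\{x\ \Big|\ \varepsilon\le x\le1,\ \int_Yx\,d\nu\le\theta\nu(Y)\Big\}.$$
*Let $c_0=\inf_{\mathscr X_0}c$ be the value of the topology problem, with a supremum in* (1.1). *If $0<\varepsilon\le\theta/2$ and $\hat x$ minimizes $c_k$ on $\mathscr X_\varepsilon$, then*
$$\mathrm E\,c(\hat x)\le(1+2\varepsilon/\theta)\big(1+CL^2\varepsilon^{-2}k^{1/p-1/2}\big)\,c_0,$$
*where $C$ depends only on $p$, $E_0$, $D$, $\Gamma$, $n_0$ and the shape regularity.*

*Proof* If $x\in\mathscr X_0$, then $x'=(1-\varepsilon/\theta)x+\varepsilon$ belongs to $\mathscr X_\varepsilon$. By monotonicity and homogeneity, $c(x')\le c(x)/(1-\varepsilon/\theta)$. So a minimizer $x^*$ of $c$ on $\mathscr X_\varepsilon$ has $c(x^*)\le(1+2\varepsilon/\theta)c_0$.

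The state $\xi_{x^*}$ is a deterministic linear function of $\Pi g$. Hence
$$|||\xi_{x^*}|||_p^2\le L^2\,\mathrm E\|\xi_{x^*}\|^2\le2\kappa L^2c(x^*).$$
Now apply (3.3). ∎

## 4 Examples

The first two examples rest on the following observation: a design can recognize a scenario that concentrates energy in a region of its own.

**Lemma 4.1** *Let $W$ be quadratic, with obstacles allowed. Let $\mathrm P$ be uniform on $s$ points, and let $\mathscr X$ consist of the designs with values in $\{\frac12,1\}$. Let $U_\omega$ be the energy density in equilibrium for the design $x\equiv1$. Suppose that there are pairwise disjoint sets $B_\omega\subset Y$ with $\int_{B_\omega}U_\omega\ge e_0$, and that $\int_YU_\omega\le e_1$. Then*
$$\mathrm E\sup_{x\in\mathscr X}|c_k(x)-c(x)|\ge\frac{e_0}4-\frac{ke_1}{2s}.$$

*Proof* Let $x$ equal $\frac12$ on $B=\bigcup_jB_{\omega_j}$ and $1$ elsewhere. We claim that
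$$\tfrac12\int_BU_\omega\le c(x,\omega)-c(1,\omega)\le\int_BU_\omega .$$
The left inequality follows by testing (1.1) with $\xi_1$. For the right one, every feasible $\xi$ satisfies $\langle g-F(\xi_1),\xi-\xi_1\rangle\le0$. Combine this with the pointwise relations $F(\xi_1)\cdot\xi-xW(\xi)\le U_\omega/x$ and $F(\xi_1)\cdot\xi_1=2U_\omega$.

Thus passing from $1$ to $x$ raises $c_k$ by at least $e_0/2$. By disjointness, it raises $c$ by at most $ke_1/s$ in expectation. The errors at the two designs account for the difference. ∎

*Example 4.2 (The exponent in Theorem 3.1 has the right order)* This is an elastic version of the radial example of Meyers (1963). Let $D=(-3,3)^2$, $\Gamma=\partial D$ and $0<\alpha\le\frac14$. Let $\omega$ be uniform on the $k^2$ points of the grid of spacing $1/k$ in $[0,1)^2$. In polar coordinates centred at $\omega$, take
$$W=\tfrac12\big(e_{rr}^2+\alpha^2e_{\theta\theta}^2+2\alpha^2e_{r\theta}^2\big).$$
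Then (A2) holds with $\kappa=C_0/\alpha^2$, for an absolute constant $C_0$.

Let $u$ be radial, of magnitude $r^\alpha$ for $r\le1$ and $[2-r]_+$ for $r\ge1$. In the unit disc its stresses are $\sigma_{rr}=\alpha r^{\alpha-1}$ and $\sigma_{\theta\theta}=\alpha^2r^{\alpha-1}$. They are divergence free, with normal traction $\alpha$ at $r=1$. Let $g$ be the stress field equal to $\alpha$ times the identity in the disc, and to the stress of $u$ outside it. Then $|g|\le\sqrt2$, and $u$ is the equilibrium for $x\equiv1$.

Take for $B_\omega$ the open disc of radius $1/(2k)$ about $\omega$. There $U_\omega=\alpha^2r^{2\alpha-2}$, so Lemma 4.1 gives
$$\mathrm E\sup_x|c_k(x)-c(x)|\ge\frac{\pi\alpha}4(2k)^{-2\alpha}-\frac Ck .$$
No distribution-free bound can therefore decay faster than $k^{-2\sqrt{C_0/\kappa}}$. In particular, the usual Monte Carlo rate $k^{-1/2}$ fails for rough materials.

*Example 4.3 (Obstacles differ from cables)* Let $n$ be a large power of two. Mesh the unit square uniformly by right triangles of side $h=2^{-n}$, place bars of modulus one on the edges, and clamp the bottom. Take the deterministic load $g=F(\xi(u^0))$, where $u^0(y)=(0,y_2)$.

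Put obstacles above the $n^2$ top nodes with abscissae $i/n^2$, $0\le i<n^2$. Let $\omega$ be uniform on $\{0,\dots,n-1\}$. The gap is zero at the $n$ nodes $z_i$ with $i\equiv\omega\pmod n$, and too large ever to close at the others. Let $B_\omega$ consist of the members with an end within $1/(4n^2)$ of some $z_i$. These sets are disjoint. Below, $C$ denotes absolute constants.

Let $u$ be the equilibrium for $x\equiv1$, let $a(\cdot,\cdot)$ be the stiffness form, and put $v=u^0-u$. There are contact forces $\lambda_i\ge0$ with
$$a(v,\psi)=\sum_i\lambda_i\psi_2(z_i)\qquad(\psi\in\mathscr V_h).$$
Also $v_2(z_i)\ge1$, with equality when $\lambda_i>0$. Hence $a(v,v)=\sum_i\lambda_i$.

Each $z_i$ lies in its own square of side $1/n$ along the top. By the discrete Sobolev inequality (Brenner and Scott 2008, Section 4.9), $v_2(z_i)$ differs from the mean of $v_2$ over the top side of that square by at most $C\sqrt{\log(1/h)}\le C\sqrt n$ times the $L^2$ norm of $\nabla v$ on the square. Averaging over $i$ and using the trace inequality gives $1\le C\|v\|_{H^1}$. By Korn's inequality, $\sum_i\lambda_i\ge1/C$.

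Now test with $\psi=(0,\chi)$, where $\chi$ interpolates the logarithmic cut-offs around the $z_i$ between the radii $h$ and $1/(4n^2)$. Each of these $n$ cut-offs has Dirichlet integral at most $C/n$, so $a(\psi,\psi)\le C$. Since $a(v,\psi)=\sum_i\lambda_i$, the field $v$ has energy at least $1/C$ in $B_\omega$. The energy of $u^0$ there is $O(n^{-3})$. Lemma 4.1 gives
$$\mathrm E\sup_x|c_k(x)-c(x)|\ge1/C-Ck/n .$$
Thus, for small $\eta$, the number $k_0$ in Theorem 3.2 must grow at least like $\sqrt{r_1}$, even for plane mesh trusses.

*Example 4.4 (Bounded contrast alone is not enough)* This example is modelled on the Hadamard code. Let $Y=\{\pm1\}^n$ with the uniform probability measure, $d=1$ and $W=z^2/2$. Put $\chi_I(y)=\prod_{i\in I}y_i$, and let $\mathscr G$ be spanned by the $\chi_I$ with $|I|\equiv1\pmod4$. Let $g(y,\omega)=y_\omega$, with $\omega$ uniform on $\{1,\dots,n\}$.

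The designs $x=(2+\chi_J)/3$ with $|J|\equiv2\pmod4$ satisfy (A2) with $\kappa=3$. If $\omega\notin J$, then $\chi_Jg\perp\mathscr G$, so $\xi_x=\frac32g$ and $c(x,\omega)=\frac34$. If $\omega\in J$, then $\xi_x=g/x=(2-\chi_J)g$ and $c(x,\omega)=1$. For $n\ge k+3$, choose $J$ containing the sample with $|J|\le k+3$. Then
$$c_k(x)-c(x)\ge\frac14-\frac{k+3}{4n}.$$
So the dependence on the geometric constants cannot be removed.

## 5 Concluding remarks and further research

For local structures of bounded contrast with a bounded number of obstacles, refining the mesh does not force the number of scenarios to grow. This holds for the nonconvex stress-penalized problem as well as for compliance. The two kinds of unilateral constraint behave differently: the number of cables does not affect the sample size, whereas the number of rigid obstacles does.

The constants are not meant for practical use. Theorem 3.1 asks for $(C\kappa^2/\eta)^{\sqrt\kappa/\beta}$ scenarios, and the proof of Theorem 3.2 gives a tower of exponentials. We do not know whether the uniform rate with cables is polynomial. The results concern the stress penalty rather than almost sure stress constraints, and Proposition 2.1 does not cover ground structures that join all pairs of nodes. It would also be useful to find conditions on the gaps that remove the dependence on $r_1$.

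## A The proofs of the discretization theorems

Unless stated otherwise, constants depend only on the geometric constants. Put
$$M=\|\Lambda\|^2,\qquad Q=\Lambda\Lambda^*/M,\qquad K=\kappa M .$$
The operator $Q$ is $S$-bounded and self-adjoint, has range in $\mathscr G$, and vanishes on $\mathscr G^\perp$. For $\xi\in\mathscr G$ we have $\|\xi\|^2=\langle\xi,\Lambda^*\xi\rangle$, so $\|\Lambda^*\xi\|\ge\|\xi\|$. Therefore
$$M^{-1}\Pi\preceq Q\preceq\Pi.\tag{A.1}$$

### A.1 Matrix fields

Fix the scenarios $\omega_1,\dots,\omega_k$. A *matrix field* $V$ assigns to each $y$ an array of vectors $V_{\tau j}(y)$, indexed by $\tau\in\{\pm1\}^k$ and $j=1,\dots,k$. We regard the array as a matrix whose row $\tau$ lists the components of $V_{\tau1},\dots,V_{\tau k}$. Let $\operatorname{av}$ denote the average over $\tau$ and $j$, and put $|V(y)|_p=(\operatorname{av}|V_{\tau j}(y)|^p)^{1/p}$.

We use the following three quantities:

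- $\|V\|_p$ is the $L^2(Y)$ norm of $|V(y)|_p$;
- $\|V\|_{S_p}$ is the $L^2(Y)$ norm of the Schatten norm of $(2^kk)^{-1/2}V(y)$, so that $\|V\|_{S_2}=\|V\|_2$;
- $\rho_R(V)$ is the $L^2(Y)$ norm of the $|\cdot|_2$-distance from $V(y)$ to the matrices of rank at most $R$.

The load defines the field $\mathbf g_{\tau j}=g(\cdot,\omega_j)$. Its rows are identical, so $\|\mathbf g\|_{S_p}=\|\mathbf g\|_2\le\|\mathbf g\|_4$. By Jensen's inequality, $\mathrm E\|\mathbf g\|_4^2\le|||g|||_4^2$.

The quantity $\Delta_k(\varphi)$ is the supremum of $(\mathrm P_k-\mathrm P)\int\sigma\varphi_x\,d\nu$ over designs $x$ and functions $\sigma:Y\to\{\pm1\}$. The symmetrization inequality (Boucheron et al. 2013, Section 11.3) gives
$$\mathrm E\,\Delta_k(\varphi)\le2\,\mathrm E\;2^{-k}\sum_\tau\sup_{x,\sigma}\frac1k\sum_j\tau_j\int_Y\sigma\,\varphi_x(\cdot,\omega_j)\,d\nu .$$
Fix an arbitrary pair $(x^\tau,\sigma^\tau)$ for each $\tau$, and put
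$$\Xi_{\tau j}=\xi_{x^\tau}(\omega_j),\qquad\mathscr R(V)=\int_Y\operatorname{av}\,\tau_j\,\sigma^\tau(y)\,\varphi\big(y,x^\tau(y),V_{\tau j}(y),\omega_j\big)\,d\nu(y).$$
If $\mathscr R((\Xi,\mathbf g))\le\vartheta\|\mathbf g\|_4^2$ for all such choices, then $\mathrm E\,\Delta_k(\varphi)\le2\vartheta|||g|||_4^2$. Note also that, by (3.1),
$$|\mathscr R(V)-\mathscr R(V')|\le(\|V\|_2+\|V'\|_2)\,\|V-V'\|_2 .\tag{A.2}$$

### A.2 Auxiliary results

**Lemma A.1** *Let $V$ be a single array, with $b=|V|_4$ and $|\cdot|_2$-distance $\rho$ from the matrices of rank at most $R$. For $0<\delta\le1$ there is an array $V'$ with at most $(3/\delta^2)^R$ distinct nonzero rows such that $|V-V'|_2\le\rho+2\delta b$.*

*Proof* We may assume $b>0$. Give rows the norm $(k^{-1}\sum_j|V_{\tau j}|^2)^{1/2}$. The rows have root mean square distance $\rho$ from some subspace of dimension at most $R$. The ball of radius $b/\delta$ in this subspace has a $\delta b$-net with at most $(3/\delta^2)^R$ points.

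Replace each row of norm at most $b/\delta$ by the net point nearest to its orthogonal projection. This costs at most $\rho+\delta b$. Replace the other rows by zero. The mean fourth power of the row norms is at most $b^4$, so this costs at most $\delta b$. ∎

**Lemma A.2** *For $R\ge1$ and $\lambda\ge1$, with an absolute constant $C$,*
$$\mathscr R(V)\le C\Big(\lambda^{-2}+\lambda^2\sqrt{\frac{R\log k}k}\Big)\|V\|_4^2+2\lambda\,\|V\|_4\,\rho_R(V).$$

*Proof* Fix $y$, and let $b$ and $\rho$ be as in Lemma A.1 for $V(y)$. Let $\tilde\varphi(t,Z)$ be $\varphi$ evaluated at $t$ and the projection of $Z$ onto the ball of radius $\lambda b$. By (3.1),
$$|\varphi-\tilde\varphi|\le|Z|^2\,\mathbf 1_{\{|Z|>\lambda b\}},$$
so replacing $\varphi$ by $\tilde\varphi$ changes the average by at most $b^2/\lambda^2$.

The function $\tilde\varphi$ is bounded by $\lambda^2b^2$. It is $2\lambda b$-Lipschitz in $Z$ and $\lambda^2b^2$-Lipschitz in $t$. Replace $V(y)$ by the array $V'$ of Lemma A.1 with $\delta=1/k$, and round $x^\tau(y)$ to a multiple $t^\tau$ of $1/k$. This costs at most $2\lambda b(\rho+2b/k)+\lambda^2b^2/k$.

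As $\tau$ varies, the vector $\big(\sigma^\tau(y)\tilde\varphi(y,t^\tau,V'_{\tau j},\omega_j)\big)_j$ ranges over a set $\mathscr A\subset[-\lambda^2b^2,\lambda^2b^2]^k$ with
$$|\mathscr A|\le2(k+1)\big((3k^2)^R+1\big).$$
The maximal inequality for finitely many sub-Gaussian variables (Boucheron et al. 2013, Section 2.5) gives
$$2^{-k}\sum_\tau\max_{a\in\mathscr A}\frac1k\sum_j\tau_ja_j\le\lambda^2b^2\sqrt{\frac{2\log|\mathscr A|}k}.$$
Add these bounds, integrate over $y$, and apply the Cauchy–Schwarz inequality to the term $2\lambda b\rho$. ∎

**Lemma A.3** *Matrix fields have the following properties.*

(i) *We have $\rho_R(V)\le R^{-1/4}\|V\|_{S_{4/3}}$. If $V$ has rank at most $R$ everywhere, then $\|V\|_{S_{4/3}}\le R^{1/4}\|V\|_2$.*

(ii) *An $S$-bounded operator $\Theta$, applied to each $V_{\tau j}$, is bounded for $\|\cdot\|_{S_p}$ and $\|\cdot\|_p$, $1<p<\infty$, uniformly in $k$. Moreover, with $C$ depending only on the bounds and dimensions of $\Theta$,*
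$$\rho_{R'}(\Theta V)\le C\rho_R(V)+C(R/R')^{1/4}\|V\|_2 .$$

(iii) *Multiplying row $\tau$ by a function of $(y,\tau)$ with values in $[-1,1]$ increases none of $\|\cdot\|_p$, $\|\cdot\|_{S_p}$ and $\rho_R$.*

(iv) *Let $(HV)_{\tau j}(y)=H_j(y,V_{\tau j}(y))$, where each $H_j(y,\cdot)$ is $1$-Lipschitz and vanishes at $0$. Then $\|HV\|_p\le\|V\|_p$, and for $0<\delta\le1$,*
$$\rho_{R'}(HV)\le\rho_R(V)+2\delta\|V\|_4\qquad\text{if }R'\ge(3/\delta^2)^R .$$
*If the $H_j(y,\cdot)$ are linear, then also $\|HV\|_{S_p}\le\|V\|_{S_p}$.*

*Proof* (i) The decreasing singular values satisfy $s_{R+1}\le R^{-3/4}\|s\|_{4/3}$. Hence
$$\sum_{i>R}s_i^2\le s_{R+1}^{2/3}\|s\|_{4/3}^{4/3}\le R^{-1/2}\|s\|_{4/3}^2 .$$
The second statement is Hölder's inequality.

(ii) Each component of the vectors $V_{\tau j}$ forms a submatrix. Its Schatten norm is at most that of $V$, which in turn is at most the sum of the norms of these submatrices. This gives the bound in $\|\cdot\|_{S_p}$. For $\|\cdot\|_p$, place all the entries on the diagonal of a larger matrix. For the last inequality, truncate the singular value decomposition of $V(y)$ at rank $R$, and apply (i) before and after $\Theta$.

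(iii) This is left multiplication by a diagonal contraction.

(iv) The map $H$ sends equal rows to equal rows and zero rows to zero rows. So, with $V'$ from Lemma A.1, the matrix $HV'$ has rank at most $(3/\delta^2)^R$, and $|HV-HV'|_2\le|V-V'|_2$. A linear $H$ is right multiplication by a block diagonal contraction. ∎

### A.3 Linear structures

*Proof (of Theorem 3.1)* For fixed $x$ and $\omega$, the state solves $B\xi_x=Qg$, where $B=QxA$ acts on $\mathscr G$. The operator $B$ is self-adjoint for the energy product $\langle xA\xi,\zeta\rangle$. The restriction of $\Pi xA$ to $\mathscr G$ has spectrum in $[1/\kappa,1]$, so by (A.1) the spectrum of $B$ lies in $[1/K,1]$.

Using the Chebyshev polynomial $T_q$, define a polynomial $\pi_q$ of degree less than $q$ by
$$1-t\,\pi_q(t)=T_q\Big(\frac{K+1-2Kt}{K-1}\Big)\Big/\,T_q\Big(\frac{K+1}{K-1}\Big).$$
The right-hand side is at most $2e^{-2q/\sqrt K}$ in modulus on $[1/K,1]$. Since $K\ge2$, the coefficients of the affine argument have absolute sum at most $7$. By the three-term recurrence, those of $\pi_q$ have absolute sum at most $15^q$.

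Let $\Xi^q$ be the field with entries $\pi_q(B)Qg$, evaluated at $(x^\tau,\omega_j)$. The energy norm of $\xi_x$ is at most $\sqrt\kappa\|g\|$, and $\|\cdot\|$ is at most $\sqrt\kappa$ times the energy norm. Hence
$$\|\Xi-\Xi^q\|_2\le2\kappa e^{-2q/\sqrt K}\|\mathbf g\|_2 .$$
By Lemma A.3(ii)–(iv), there is a constant $C_1\ge e$, independent of $\kappa$, such that
$$\|\Xi^q\|_{S_{4/3}}+\|\Xi^q\|_4\le C_1^q\|\mathbf g\|_4 .$$

Apply Lemmas A.2 and A.3(i) to $V=(\Xi^q,\mathbf g)$, with $R=\lceil\sqrt k\rceil$ and $\lambda=k^{1/24}$. The three terms $\lambda^{-2}$, $\lambda^2\sqrt{R\log k/k}$ and $\lambda R^{-1/4}$ are all $O(k^{-1/12})$. With (A.2) we obtain
$$\mathscr R((\Xi,\mathbf g))\le C\big(\kappa^2e^{-2q/\sqrt K}+C_1^{2q}k^{-1/12}\big)\|\mathbf g\|_4^2 .$$
The choice $q=\lfloor\log k/(48\log C_1)\rfloor$ proves the theorem with $\beta=1/(24\sqrt M\log C_1)$. ∎

### A.4 Structures with unilateral constraints

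*Proof (of Theorem 3.2)* Equip $\mathscr G$ with the inner product $[\xi,\zeta]=\langle Q^{-1}\xi,\zeta\rangle$. By (A.1), $\|\xi\|^2\le[\xi,\xi]\le M\|\xi\|^2$. In this product the functional $\int xW(\xi)\,d\nu-\langle g,\xi\rangle$ is $1/K$-strongly convex, and its gradient $Q(xF(\xi)-g)$ is $1$-Lipschitz.

Let $\Pr_\omega$ be the $[\cdot,\cdot]$-projection onto the feasible set of (1.1). The projected gradient iteration
$$\xi^0=0,\qquad\xi^{q+1}=\Pr\nolimits_\omega\big(\xi^q-Q(xF(\xi^q)-g)\big)\tag{A.3}$$
contracts with factor $1-1/K$. Therefore
$$\|\xi^q-\xi_x\|\le\sqrt M\,\kappa\,e^{-q/K}\|g\| .\tag{A.4}$$

Choose a $[\cdot,\cdot]$-orthonormal basis $\zeta_1,\dots,\zeta_s$ of the complement of $\ker\mathsf C$, so that $s\le r_1$. Put $J\xi=([\xi,\zeta_a])_a$ and $J^*z=\sum_az_a\zeta_a$. Then
$$\Pr\nolimits_\omega\xi=\xi-J^*J\xi+J^*H_\omega(J\xi),$$
where $H_\omega$ is the Euclidean projection onto $\{z\mid\mathsf CJ^*z\le\gamma(\omega)\}$. This set contains $0$, so $H_\omega$ is $1$-Lipschitz and vanishes at $0$.

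Regard $\mathbb R^s$ as an $L^2$ space over a single point. We have $\|\zeta_a\|\le1$ and $\|Q^{-1}\zeta_a\|\le\sqrt M$. Hence the scalar entries of $J$ and $J^*$ are operators of rank one and norm at most $\sqrt M$, and so are $S$-bounded.

Let $\Xi^q$ be the field of the $q$th iterates at $(x^\tau,\omega_j)$. It is built from the rank-one field $\mathbf g$ by additions and by the operations (ii)–(iv) of Lemma A.3, and the number of steps depends only on $q$. For additions we have $\rho_{R+R'}(V+V')\le\rho_R(V)+\rho_{R'}(V')$. Induction on the number of steps now shows that, for every $\delta>0$, the field $V=(\Xi^q,\mathbf g)$ satisfies
$$\|V\|_4\le C'\|\mathbf g\|_4,\qquad\rho_R(V)\le\delta\|\mathbf g\|_4 .$$
Apart from the geometric constants, $C'$ depends only on $(q,r_1)$, and $R$ only on $(q,r_1,\delta)$.

Lemma A.2, (A.2) and (A.4) give
$$\mathscr R((\Xi,\mathbf g))\le\Big(C\kappa^2e^{-q/K}+\frac{CC'^2}{\lambda^2}+2\lambda C'\delta+CC'^2\lambda^2\sqrt{\frac{R\log k}k}\Big)\|\mathbf g\|_4^2 .$$
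Choose $q$, $\lambda$, $\delta$ and $k_0$, in this order, so that each of the four terms is at most $\eta/8$ for $k\ge k_0$. ∎

### A.5 The convex compliance problem

*Proof (of Theorem 3.4)* Write $\xi^*=\xi_{x^*}$. For a random field $\zeta$ and a function $v:Y\to[-1,1]$, define
$$h_1(v,\omega)=-\int_YvW(\zeta)\,d\nu,\qquad h_2(v,\omega)=\tfrac12\langle QvF(\zeta),vF(\zeta)\rangle,$$
$$\mathscr D(\zeta)=\sup_v|(\mathrm P_k-\mathrm P)h_1(v,\cdot)|+\sup_v|(\mathrm P_k-\mathrm P)h_2(v,\cdot)| .$$

We first bound the excess compliance by $\mathscr D(\xi^*)$. Take $\zeta=\xi^*$ and $v=x-x^*$, with $x\in\mathscr X$. At $\xi^*$, the objective of (1.1) for the design $x$ has value $c(x^*,\omega)+h_1$ and gradient $-\Pi(vF(\xi^*))$. This objective is $1/\kappa$-strongly concave with a $1$-Lipschitz gradient. Hence, by (A.1),
$$h_1+h_2\le c(x,\omega)-c(x^*,\omega)\le h_1+Kh_2 .\tag{A.5}$$
Apply the upper bound to $x^*+tv$ and let $t\downarrow0$. The optimality of $x^*$ then gives $\mathrm Ph_1\ge0$. For $v=\hat x-x^*$, the lower bound gives $\mathrm P_k(h_1+h_2)\le0$. Therefore
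$$c(\hat x)-c(x^*)\le K\,\mathrm P(h_1+h_2)\le K\mathscr D(\xi^*).\tag{A.6}$$

Next we show that, for every $\zeta$ and $p\ge4$,
$$\mathrm E\,\mathscr D(\zeta)\le C_p\,k^{1/p-1/2}\,|||\zeta|||_p^2 .\tag{A.7}$$
The first supremum equals $\int|(\mathrm P_k-\mathrm P)W(\zeta)|\,d\nu$. Since $0\le W(z)\le|z|^2/2$, its expectation is at most $\frac12k^{-1/2}|||\zeta|||_4^2$.

For the second supremum we symmetrize. Put $F_j(y)=F(y,\zeta(y,\omega_j),\omega_j)$. For arbitrary functions $v^\tau$ and signs $\sigma^\tau$, we must bound
$$\operatorname{av}\,\langle(QV)_{\tau j},V'_{\tau j}\rangle,\qquad V_{\tau j}=v^\tau F_j,\quad V'_{\tau j}=\sigma^\tau v^\tau\tau_jF_j .$$
By Hölder's inequality for Schatten norms, this is at most $C_p\|V\|_{S_{p'}}\|V'\|_{S_p}$, where $p'=p/(p-1)$.

Let $b(y)=(k^{-1}\sum_j|F_j(y)|^p)^{1/p}$. The field $V$ has rank at most one, so $\|V\|_{S_{p'}}\le\|b\|_{L^2}$. The functions $\tau\mapsto\tau_j$ are orthonormal, so the normalized matrix with entries $\tau_jF_j(y)$ has singular values $|F_j(y)|/\sqrt k$. By Lemma A.3(iii),
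$$\|V'\|_{S_p}\le k^{1/p-1/2}\|b\|_{L^2}.$$
Jensen's inequality gives $\mathrm E\|b\|_{L^2}^2\le|||\zeta|||_p^2$. This proves (A.7), and with (A.6) it proves (3.3).

For (3.2), let $\xi^q$ be the iterate (A.3) for the design $x^*$; here $\Pr_\omega$ is the identity. The operator $Q$ is bounded for $|||\cdot|||_4$, by the diagonal embedding of $\ell^4$ in $S_4$ and approximation by simple functions. Thus $|||\xi^q|||_4\le C_2^q|||g|||_4$ for some $C_2\ge e$.

Replacing $\xi^*$ by $\xi^q$ changes each of $h_1$ and $h_2$ by at most $(\|\xi^*\|+\|\xi^q\|)\|\xi^*-\xi^q\|$. By (A.4) and (A.7),
$$\mathrm E\,\mathscr D(\xi^*)\le C\big(\kappa^2e^{-q/K}+C_2^{2q}k^{-1/4}\big)|||g|||_4^2 .$$
Taking $q=\lfloor\log k/(16\log C_2)\rfloor$ and using (A.6) completes the proof. ∎
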